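# Acceleration and Error Accumulation on an Arbitrary Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic first-order methods on a prescribed compact convex set, with smoothness measured in the Euclidean norm. For any family of such sets with bounded diameters, we determine which power-type efficiency estimates are attainable, up to factors logarithmic in the number $k$ of oracle calls and independent of the dimension.

The answer is given by one sequence of geometric widths. These widths decay like $k^{-\alpha}$ if and only if non-smooth problems can be solved at rate $k^{-\alpha}$, and if and only if smooth problems can be solved at rate $k^{-1-2\alpha}$. For each $q\in[0,1]$, this is also equivalent to the estimate $Lk^{-q-2\alpha}+k^q\delta$ with an inexact $(\delta,L)$-oracle. Thus the Euclidean ball's trade-off between speed and error accumulation can be beaten on many sets, but avoiding accumulation always costs exactly one power of $k$. Only oracle calls are counted.

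**Keywords** Convex optimization, inexact oracle, error accumulation, lower complexity bounds, sequential fat-shattering dimension.

**Mathematics Subject Classification** 90C25, 90C60, 52A23

## 1 Introduction

A first-order method usually knows its feasible set $Q$ completely, and only the objective is hidden in a black box. Nevertheless, the standard Euclidean efficiency estimates depend on $Q$ through a single distance $R$. They are optimal because they cannot be improved when $Q$ is a high-dimensional ball.

The same is true of the theory of inexact oracles of Devolder, Glineur and Nesterov [3]. They proved that an estimate of the form
$$f(x_k)-f^*\le C_1\frac{LR^2}{k^p}+C_2k^q\delta \tag{1}$$
with absolute constants forces $q\ge p-1$. Their argument turns (1) into a rate for non-smooth problems and compares it with the lower bound $k^{-1/2}$.

On a particular set that lower bound may fail. On the $\ell_1$-ball, for instance, even the exact smooth rate $k^{-2}$ has recently been improved [11]. This raises two questions. Which pairs $(p,q)$ are attainable on a given set? Is the difficulty of non-smooth problems the only obstacle?

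We answer both questions for deterministic methods and the Euclidean norm, up to logarithmic factors. Consider any family of compact convex sets with bounded diameters, and let $p^*$ be the supremum of the exponents attainable on it with an exact oracle. For $0\le q\le1$, the boundary of the attainable region is the line
$$p=p^*-1+q .$$
Moreover, $p^*=1+2\alpha^*$, where $\alpha^*$ is both the optimal non-smooth exponent and the decay exponent of a sequence of widths of the sets. Balls have $p^*=2$, and every larger value occurs.

Section 2 defines these widths and estimates them for several sets. Section 3 shows that they give lower bounds for all deterministic methods. The difficulty is that the widths involve adaptively chosen hyperplanes, which need not fit together into one convex function. We repair them by an orthogonal projection, at a logarithmic cost per oracle call.

Sections 4 and 5 provide the upper bounds. Section 4 derives a cutting strategy from the widths, and Section 5 converts any such strategy into a fast method for an inexact oracle. The main theorem is in Section 6. Section 7 compares it with earlier work and lists what remains open.

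## 2 Tree widths of a convex set

### 2.1 Setting and definition

Let $Q\subset\mathbb R^n$ be a nonempty compact convex set of diameter $D$, and let $\|\cdot\|$ be the Euclidean norm. We minimize a convex function $f$ over $Q$, with minimizer $x^*$ and optimal value $f^*$.

As in [3], a *$(\delta,L)$-oracle* answers a query $y\in Q$ with an affine function $\ell_y$ such that
$$0\le f(x)-\ell_y(x)\le \tfrac L2\|x-y\|^2+\delta\qquad\forall x\in Q. \tag{2}$$
Let $\mathcal E_k(Q;\delta,L)$ be the infimum of the worst-case error $f(x)-f^*$ over deterministic methods that make at most $k$ calls and return $x\in Q$. The methods know $Q$, $k$, $\delta$ and $L$, and their other computations are free.

For $\nu\in[0,1]$, define $\mathcal H_k^\nu(Q)$ in the same way for oracles that return exact values and subgradients satisfying $\|g(x)-g(y)\|\le\|x-y\|^\nu$ on $Q$. The case $\nu=0$ is non-smooth, and the case $\nu=1$ is smooth.

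**Definition 1** Let $\gamma>0$. A *$\gamma$-tree of depth $0$* is a point. A *$\gamma$-tree of depth $k$* consists of two $\gamma$-trees of depth $k-1$, lying respectively in half-spaces
$$\{x:\langle v,x\rangle\ge s+\gamma\}\quad\text{and}\quad\{x:\langle v,x\rangle\le s-\gamma\},\qquad\|v\|=1 .$$
Its $2^k$ points are called leaves. For a bounded set $V$, let $d_\gamma(V)$ be the largest depth of a $\gamma$-tree with leaves in $V$, with $d_\gamma(\emptyset)=-1$. The *$k$-th tree width* is
$$\gamma_k(V)=\sup\{\gamma>0: d_\gamma(V)\ge k\},\qquad \sup\emptyset=0 .$$

Each node has its own direction $v$. The number $d_\gamma(V)$ is the sequential fat-shattering dimension [16], at scale $2\gamma$, of $V$ viewed as a class of linear functions on the unit sphere.

We write $\tilde O(a_k)$ for a quantity bounded by $C\ln^C(ek)\,a_k$ for all $k\ge1$. The constant $C$ must not depend on $k$, $L$, $\delta$, the dimension, or the choice of $Q$ in the family under consideration.

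### 2.2 Properties

- **Splitting.** If two subsets of a nonempty set $V$ lie on opposite sides of a slab of width $2\gamma$, one of them has $d_\gamma\le d_\gamma(V)-1$. This is immediate from the definition.

- **Balls.** If $V$ lies in a ball $B(c,r)$, then
$$d_\gamma(V)\le r^2/\gamma^2,\qquad \gamma_k(V)\le r/\sqrt k. \tag{3}$$
To see this, descend a tree of depth $k$ using independent random signs $\sigma_t$. The leaf $x$ satisfies $\sum_t\sigma_t(\langle v_t,x\rangle-s_t)\ge k\gamma$. Since $(v_t,s_t)$ depends only on the earlier signs, taking expectations gives $k\gamma\le\mathbb E\langle\sum_t\sigma_tv_t,x-c\rangle\le r\sqrt k$.

- **Coverings.** If $M$ balls of radius $r$ cover $V$, then
$$d_\gamma(V)\le3\left(\ln M+r^2/\gamma^2\right). \tag{4}$$
By splitting and induction on $k$, a set with $d_\gamma\le d$ contains at most $3^d(4/3)^k$ leaves of a $\gamma$-tree of depth $k$. With (3), this gives $2^k\le M3^{r^2/\gamma^2}(4/3)^k$, which implies (4).

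### 2.3 Examples

*a. Balls.* For $n\ge k$, the unit ball contains the vertices of a $k$-dimensional cube of half-side $k^{-1/2}$. Hence $\gamma_k=k^{-1/2}$.

*b. Boxes.* Let $Q=\prod_{i\le n}[-i^{-\alpha},i^{-\alpha}]$ with $\alpha>1/2$. Splitting along coordinates gives $\gamma_k\ge k^{-\alpha}$ for $k\le n$. A grid of step $j^{-\alpha}$ in the first $j$ coordinates gives a covering with $\ln M=O(j\ln(ej))$ and $r=O(j^{1/2-\alpha})$. Applying (4) with $\gamma=j^{-\alpha}$, we obtain $\gamma_k=\tilde O(k^{-\alpha})$.

*c. Polytopes.* If $Q$ is the convex hull of $m\ge2$ points, then
$$\gamma_k(Q)\le 9D\sqrt{\ln m}\,/\,k. \tag{5}$$
For $k<6\ln m$, this follows from (3). Otherwise put $j=\lfloor k/(6\ln m)\rfloor$. By Maurey's sampling argument, every point of $Q$ is within $D/\sqrt j$ of an average of $j$ vertices. If $d_\gamma(Q)\ge k$, then (4) gives $k/2\le3D^2/(j\gamma^2)$, and (5) follows.

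The exponent in (5) is sharp. On the standard simplex in $\mathbb R^{2k}$, the directions $(e_{2i}-e_{2i-1})/\sqrt2$ give $\gamma_k\ge1/(\sqrt2k)$.

## 3 Lower complexity bounds

**Theorem 1** *Suppose that $Q$ contains a $\gamma$-tree of depth $N$, and that $K=k+1$ satisfies*
$$K\log_2\left(4N^2D/\gamma\right)\le N. \tag{6}$$
*Then, for all $\nu\in[0,1]$, $L>0$ and $\delta\ge0$,*
$$\mathcal H^\nu_k(Q)\ge\frac{\gamma^{1+\nu}}{128K^\nu},\qquad \mathcal E_k(Q;\delta,L)\ge\max\left\{\frac{L\gamma^2}{64K},\ \frac{\gamma\sqrt{L\delta}}6\right\}.$$

*Proof* Fix a deterministic method. Denote its queries by $x_1,\dots,x_k$ and its output by $x_K$. Let $S_0$ be the set of leaves. After seeing $x_t$, we construct a nonempty set $S_t\subset S_{t-1}$ and a vector $g_t$ with
$$\|g_t\|\le1,\qquad\langle g_t,x_i\rangle=0\ \ (i\le t),\qquad\langle g_t,u\rangle\le-\gamma/2\ \ (u\in S_t). \tag{7}$$

*Fixing the queried coordinates.* Maintain an orthonormal basis of $\operatorname{span}\{x_1,\dots,x_t\}$, and let $P_t$ be the orthogonal projector onto this space. If $x_t$ adds a basis vector, divide the range of the new coordinate on $Q$ into intervals of length at most $\gamma/\sqrt K$. Since $K\le N$ and $D\ge2\gamma$, at most $2ND/\gamma$ intervals are needed.

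Let $S$ be the part of $S_{t-1}$ that falls in the most populated interval. If no basis vector is added, let $S=S_{t-1}$. The earlier coordinates were treated in the same way, so
$$\|P_t(u-u')\|\le\gamma\qquad\forall u,u'\in S. \tag{8}$$

*Finding a balanced node.* Assume that $|S|\ge2$. Descend from the root, always entering a child with the larger number of leaves in $S$. The $N$ abandoned subtrees together contain $|S|-1$ points of $S$. Hence at some node both children contain at least $|S|/(2N)$ points of $S$. Call these two subsets $S^+$ and $S^-$, and let $v$ be the direction of the node.

*Projecting the direction.* Put $g=v-P_tv$. By (8),
$$\langle g,u-u'\rangle\ge2\gamma-\gamma=\gamma\qquad\forall u\in S^+,\ u'\in S^-.$$
Thus either $\langle g,\cdot\rangle\ge\gamma/2$ on $S^+$, or $\langle g,\cdot\rangle\le-\gamma/2$ on $S^-$. Taking $(S_t,g_t)=(S^+,-g)$ or $(S^-,g)$, respectively, gives (7).

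One round divides the number of retained leaves by at most $4N^2D/\gamma$. By (6), we have $|S|\ge2N\ge2$ before each of the $K$ splits, so the construction can be completed.

*The objective.* We now use local smoothing, as in [5]. Put $\eta=\gamma/(4K)$ and $\mu=\eta/4$, and define
$$\varphi_t(x)=\max_{i\le t}\{\langle g_i,x\rangle-i\eta\},\qquad f_t(x)=\min_{y\in\mathbb R^n}\Big\{\varphi_t(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.$$
Since $\varphi_t$ is $1$-Lipschitz, the minimizing $y$ is within $\mu$ of $x$, and $\varphi_t-\mu/2\le f_t\le\varphi_t$. The function $f_t$ is convex, and its gradient has norm at most $1$ and is $(1/\mu)$-Lipschitz. We answer query $x_t$ with the value and gradient of $Mf_t$, where $M\ge0$ is fixed in advance.

For $i>t$ and $\|x-x_t\|\le\eta/2$, relation (7) gives $\langle g_i-g_t,x\rangle\le\eta\le(i-t)\eta$. Therefore $\varphi_K=\varphi_t$ on $B(x_t,\eta/2)$, and $f_K=f_t$ on $B(x_t,\eta/4)$. All answers are thus exact for the single function $Mf_K$. For $u\in S_K$,
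$$f_K(x_K)-f_K(u)\ge(-K\eta-\mu/2)+(\gamma/2+\eta)\ge\gamma/4 .$$
So the error of the method is at least $M\gamma/4$.

It remains to choose $M$.

- For $M=\mu^\nu/2$, the Hölder condition holds, because $\min\{2,r/\mu\}\le2(r/\mu)^\nu$.
- For $M=L\mu$, the exact oracle satisfies (2).
- For $M=\sqrt{L\delta/2}$, it also satisfies (2), because the linearization error at distance $r$ is at most $2Mr\le Lr^2/2+\delta$.

These choices give the three bounds. □

## 4 Cutting strategies

**Definition 2** An *$(N,\gamma)$-strategy* on $Q$ chooses points $z_1,\dots,z_N\in Q$. After choosing $z_t$, it receives an arbitrary vector $g_t$ with $\|g_t\|\le1$. It must ensure that
$$\min_{t\le N}\langle g_t,z_t-u\rangle\le\gamma\qquad\forall u\in Q. \tag{9}$$
Let $\Gamma_N(Q)$ be the infimum of the numbers $\gamma>0$ for which such a strategy exists.

Clearly $\Gamma_N(Q)\le D$, and $\Gamma_N(Q)$ is nonincreasing in $N$. We show that it inherits any power decay of the tree widths. Exponents $\alpha\le1$ and $\alpha>1$ need different arguments.

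### 4.1 Slowly decaying widths

Bounds of the following type are known in online learning [1], and a related game is used for optimization in [10]. We give a short proof of the version we need.

**Theorem 2** *For every $N\ge1$,*
$$\Gamma_N(Q)\le\frac{2\log_2(N+1)}N\sum_{k=1}^N\gamma_k(Q).$$

*Proof* Fix $0<\gamma'<\gamma<\Gamma_N(Q)$. Say that $V\subset Q$ *survives $0$ rounds* if it is nonempty. Say that it *survives $j+1$ rounds* if, for every $z\in Q$, there is a $g$ with $\|g\|\le1$ such that $V\cap\{c\le0\}$ survives $j$ rounds, where
$$c(u)=\gamma+\langle g,u-z\rangle .$$
The set $Q$ survives $N$ rounds, since otherwise this recursion would define an $(N,\gamma)$-strategy.

Suppose that $V$ survives $j+1$ rounds. Each $z\in Q$ has an associated cut $c$ with $c(z)=\gamma$. By compactness, finitely many of these cuts have maximum greater than $\gamma'$ everywhere on $Q$. By the minimax theorem, some probability distribution on them satisfies
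$$\mathbb E\,c(u)\ge\gamma'\qquad\forall u\in Q .$$

Start from $V_0=Q$. In round $t$, draw two independent cuts $c_t,c_t'$ from the distribution associated with $V_{t-1}$ and the number of remaining rounds. Put $V_t=V_{t-1}\cap\{c_t\le0\}$. Finally, choose $\bar u\in V_N$ as a function of $c_1,\dots,c_N$ only. The primed cuts do not influence the process, so
$$\mathbb E\sum_{t}c_t'(\bar u)\ge N\gamma'. \tag{10}$$

Fix $a>0$, and let $n_a(u)$ be the number of rounds with $c'_t(u)\ge2a$. We claim that, for any such process with $j$ rounds and any nonempty $Y\subset Q$ with $d_a(Y)=d$,
$$\mathbb E\max\{2^{n_a(u)}:u\in Y,\ c_t(u)\le0\ \forall t\}\le(j+1)^d, \tag{11}$$
where an empty maximum is $0$.

The claim is clear for $j=0$. For $j\ge1$, the maximum in (11) is at most the sum of the analogous maxima, for the remaining $j-1$ rounds, over $Y\cap\{c_1\le0\}$ and over $Y\cap\{c_1'\ge2a\}$. Put $\psi(Y')=j^{d_a(Y')}$ for nonempty $Y'$, and $\psi(\emptyset)=0$. By induction, and because $c_1$ and $c_1'$ have the same law, the left side of (11) is at most
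$$\mathbb E\big[\psi(Y\cap\{c_1\le0\})+\psi(Y\cap\{c_1\ge2a\})\big].$$
By splitting, one of these two sets has $d_a\le d-1$. The bracket is therefore at most $1$ if $d=0$, and at most $j^d+j^{d-1}\le(j+1)^d$ otherwise. This proves (11).

Jensen's inequality now gives $\mathbb E\,n_a(\bar u)\le d_a(Q)\log_2(N+1)$. Also $n_a\le N$. Hence, by (10),
$$N\gamma'\le2\int_0^\infty\mathbb E\,n_a(\bar u)\,da\le2\log_2(N+1)\int_0^\infty\min\{N,d_a(Q)\}\,da .$$
The last integral equals $\sum_{k\le N}\gamma_k(Q)$. Let $\gamma'$ tend to $\Gamma_N(Q)$. □

### 4.2 Rapidly decaying widths

Theorem 2 cannot give a rate better than $1/N$. To go further we use volumes. For a compact set $V\subset\mathbb R^n$ and a standard Gaussian vector $\xi$, put
$$w(V)=\mathbb E\max_{x\in V}\langle\xi,x\rangle,\qquad u_k(V)=\sup_{P}\operatorname{vol}_k(PV)^{1/k},$$
where $P$ ranges over the orthogonal projectors of rank $k$. For $\sigma>0$, let $Z_\sigma(V)$ be the integral over $\mathbb R^n$ of
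$$p_V(x)=(2\pi\sigma^2)^{-n/2}\exp\big(-\operatorname{dist}(x,V)^2/(2\sigma^2)\big).$$

We use the following classical facts, in which $C$ is an absolute constant.

- **(F1)** A half-space whose boundary contains the centroid of an integrable log-concave function carries at most the fraction $1-1/e$ of its mass. A log-concave probability density on $\mathbb R$ with variance $\tau^2$ is bounded by $1/\tau$. See [9].
- **(F2)** For a compact convex $V\subset\mathbb R^k$, we have $\operatorname{vol}_k(V-V)\le4^k\operatorname{vol}_k(V)$ (Rogers–Shephard [17]).
- **(F3)** For a compact convex $V=-V$, we have $w(V)\le C\sum_{k\le n}\ln(ek)\,u_k(V)$ (Milman–Pisier; see [15, Chapter 9]).
- **(F4)** Every $s$-separated subset of $V$ has at most $\exp(Cw(V)^2/s^2)$ points (Sudakov; see [15]).
- **(F5)** For a compact convex $V$, we have $Z_\sigma(V)\le\exp(w(V)/\sigma)$ (McMullen's bound on the Wills functional; see [19]).

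**Lemma 1** *For $k\le n$, we have $u_k(Q)\le80\,\gamma_k(Q)$.*

*Proof* Consider a convex body in $\mathbb R^k$ of volume at least $b^k$. A uniform random point in it has entropy at least $k\ln b$. By subadditivity, some coordinate has entropy at least $\ln b$, and hence variance at least $b^2/(2\pi e)$. Its density is log-concave, so (F1) bounds it by $5/b$. Removing the open slab of half-width $b/20$ around its median leaves two convex bodies, each with at least a quarter of the volume.

Start from a projection $PQ$ of volume $u^k>0$, and repeat this splitting to depth $k$. All pieces have volume at least $(u/4)^k$, so we can use $b=u/4$ throughout. We obtain a $(u/80)$-tree in $PQ$. Its directions lie in the range of $P$, so it lifts to $Q$. □

**Theorem 3** *Let $\alpha>1$. If a family of compact convex sets satisfies $D\le1$ and $\gamma_k(Q)=\tilde O(k^{-\alpha})$, then $\Gamma_N(Q)=\tilde O(N^{-\alpha})$.*

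*Proof* For an integer $m\ge1$, put
$$r=m^{1/2-\alpha},\qquad\sigma=m^{-\alpha},\qquad W=(Q-Q)\cap B(0,r).$$
By (F2) and Lemma 1, $u_k(W)\le C\min\{r/\sqrt k,\gamma_k(Q)\}$. In (F3), use the first bound for $k\le m$ and the second for $k>m$. Since $\alpha>1$, we get $w(W)=\tilde O(m^{1-\alpha})$.

For $c\in Q$ and $s\ge r$, convexity gives $Q\cap B(c,s)\subset c+(s/r)W$. By (F4), this set is covered by $\exp(Cw(W)^2/r^2)=\exp(\tilde O(m))$ balls of radius $s/2$ centered in $Q$.

Start from $s=1$ and halve the radius $\lceil\log_2(1/r)\rceil$ times. This covers $Q$ by $\exp(\tilde O(m))$ translates of $W$. The functional $Z_\sigma$ is monotone, translation invariant and subadditive over unions. Hence (F5) gives
$$\ln Z_\sigma(Q)\le\tilde O(m)+w(W)/\sigma=\tilde O(m).$$

Choose an integer $N=\tilde O(m)$ with $N\ge3(1+\ln Z_\sigma(Q))$, and put $\beta=\sigma\sqrt{2\ln(2N)}$. We construct an $(N,2\beta)$-strategy. It maintains a restriction of the log-concave function $p_Q$. In round $t$, let $y$ be the centroid of this restriction, and play the projection $z_t$ of $y$ onto $Q$.

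If $g_t=0$, then (9) already holds. Otherwise put
$$h=\begin{cases}g_t,&\|y-z_t\|\le\beta,\\ (y-z_t)/\|y-z_t\|,&\|y-z_t\|>\beta,\end{cases}$$
and restrict further to the half-space $\{x:\langle h,x-y\rangle\le0\}$. By (F1), the final mass is at most $e^{-N/3}Z_\sigma(Q)\le1/e$.

Suppose that some $u\in Q$ satisfies $\langle g_t,z_t-u\rangle>2\beta$ for all $t$. In both cases $\langle h,y-u\rangle\ge\beta$, so each retained half-space contains $B(u,\beta)$. The Gaussian law with mean $u$ and covariance $\sigma^2I$ then gives their intersection probability at least
$$1-Ne^{-\beta^2/(2\sigma^2)}=1/2 .$$
Its density is at most $p_Q$, which contradicts the bound $1/e$.

Thus $\tilde O(m)$ rounds achieve the level $2\beta=\tilde O(m^{-\alpha})$. For a given number of rounds, take the largest admissible $m$. If there is none, the number of rounds is bounded by a constant, and $\Gamma_N\le1$ suffices. □

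## 5 A fast method with inexact oracle

### 5.1 Search along a segment

The next lemma couples a descent step from a point $x$ with a cut at another point $z$. The oracle need not be continuous.

**Lemma 2** *Let $x,z\in Q$, let $m\ge0$ be an integer, and let $\delta'\ge\delta+2^{-m}LD^2$. With at most $m+2$ oracle calls, one can find $x^+\in Q$, a vector $G$ and a number $U\ge f(x^+)$ such that*
$$U\le f(x)-\frac{\|G\|^2}{2L}+\delta', \tag{12}$$
$$U\le f(u)+\langle G,z-u\rangle+\delta'\qquad\forall u\in Q. \tag{13}$$

*Proof* For $s\in[0,1]$, one call at $y=x+s(z-x)$ gives
$$T_s=\arg\min_{u\in Q}\Big\{\ell_y(u)+\tfrac L2\|u-y\|^2\Big\},\qquad G_s=L(y-T_s),\qquad U_s=\ell_y(T_s)+\frac{\|G_s\|^2}{2L}+\delta .$$
By (2), $f(T_s)\le U_s$. The optimality condition for $T_s$ gives $\ell_y(u)\ge\ell_y(T_s)+\langle G_s,u-T_s\rangle$ on $Q$. Consequently,
$$U_s\le f(u)+\langle G_s,y-u\rangle-\frac{\|G_s\|^2}{2L}+\delta\qquad\forall u\in Q .$$
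Put $a_s=\langle G_s,z-x\rangle$, and note that $|a_s|\le LD^2$. The last inequality implies
$$U_s\le f(x)+sa_s-\frac{\|G_s\|^2}{2L}+\delta,\qquad U_s\le f(u)+\langle G_s,z-u\rangle+(s-1)a_s+\delta. \tag{14}$$

If $a_0\ge0$, return $(T_0,G_0,U_0)$. If $a_1\le0$, return $(T_1,G_1,U_1)$. Otherwise, $m$ bisections produce $s<s'=s+2^{-m}$ with $a_s<0\le a_{s'}$.

Choose $\theta\in[0,1]$ with $(1-\theta)a_s+\theta a_{s'}=0$, and return the convex combination of the two triples with these weights. When the inequalities (14) are averaged, the terms containing $a$ contribute $\theta a_{s'}(s'-s)\le2^{-m}LD^2$ to each. Convexity of $f$ and of $\|\cdot\|^2$ completes the proof. □

### 5.2 Convergence analysis

Suppose that an $(N,\gamma)$-strategy is given. Put
$$\delta'=\delta+L\gamma^2/N^2,\qquad\varepsilon=\gamma\sqrt{L\delta'}+\delta' .$$

> **Initialization.** Query any $y\in Q$. Let $x$ minimize $\ell_y+\frac L2\|\cdot-y\|^2$ on $Q$. Put $\Delta=LD^2/2+\delta$.
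>
> **Phase** (repeated while $\Delta\ge8\varepsilon$). Put $M=\Delta/(4\gamma)$ and restart the strategy. Repeat the following until it has received $N$ vectors.
> 1. Apply Lemma 2 to $x$ and the current point $z$ of the strategy.
> 2. If $\|G\|>M$, replace $x$ by $x^+$.
> 3. Otherwise, record $(x^+,U)$ and give $G/M$ to the strategy.
>
> Then replace $x$ by the recorded point with the least $U$, and halve $\Delta$.
>
> **Output** the final $x$.

**Theorem 4** *This method makes $O(N\ln^2(2+ND/\gamma))$ oracle calls, and its output satisfies*
$$f(x)-f^*\le\frac{16L\gamma^2}N+8\gamma\sqrt{L\delta}+8\delta. \tag{15}$$

*Proof* We show that $f(x)-f^*\le\Delta$ holds between phases. Initially, (2) gives
$$f(x)\le\ell_y(x^*)+\tfrac L2\|x^*-y\|^2+\delta\le f^*+\Delta .$$

During a phase, $\Delta\ge8\varepsilon$ implies $M^2\ge4L\delta'$ and $\Delta\ge8L\gamma^2/N$. By (12), each execution of Step 2 decreases $f(x)$ by at least $M^2/(4L)$. The number of these executions is therefore at most
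$$4L\Delta/M^2=64L\gamma^2/\Delta\le8N .$$
So a phase uses Lemma 2 at most $9N$ times.

By (9) and (13) with $u=x^*$, some record satisfies
$$f(x^+)\le U\le f^*+M\gamma+\delta'\le f^*+\Delta/4+\Delta/8 .$$
This justifies halving $\Delta$. The final error is less than $8\varepsilon$, and $\varepsilon\le2L\gamma^2/N+\gamma\sqrt{L\delta}+\delta$. This proves (15).

Initially $\Delta/\varepsilon\le1+ND^2/\gamma^2$, and Lemma 2 only requires $2^m\ge N^2D^2/\gamma^2$. Hence the number of phases and the cost of one search are both $O(\ln(2+ND/\gamma))$. □

## 6 Optimal rates and error accumulation

**Theorem 5** *Let $\mathcal Q$ be any family of compact convex sets of diameter at most $1$ in Euclidean spaces. Fix $\alpha>0$, $\nu\in[0,1]$ and $q\in[0,1]$, and put $p=q+2\alpha$. The following statements, each uniform over $Q\in\mathcal Q$, are equivalent:*

1. *$\gamma_k(Q)=\tilde O(k^{-\alpha})$;*
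2. *$\mathcal H_k^\nu(Q)=\tilde O\big(k^{-\nu-(1+\nu)\alpha}\big)$;*
3. *$\mathcal E_k(Q;\delta,L)=\tilde O(Lk^{-p}+k^q\delta)$ for all $L>0$ and $\delta\ge0$.*

*When they hold, the error term needs no logarithmic factor:*
$$\mathcal E_k(Q;\delta,L)\le\tilde O(Lk^{-p})+9k^q\delta. \tag{16}$$

*Proof* *Statement 1 implies (16), and hence statement 3.* Use Theorem 2 if $\alpha\le1$, and Theorem 3 otherwise. For every $N$ we obtain an $(N,\gamma)$-strategy with $N^{-\alpha}\le\gamma=\tilde O(N^{-\alpha})$. The method of Theorem 4 then makes $O(N\ln^2(eN))$ calls.

Choose the largest $N$ for which this bound is at most $k$, so that $1/N=\tilde O(1/k)$. Inequality (16) follows from (15), from $q\le1$, and from
$$8\gamma\sqrt{L\delta}\le16L\gamma^2k^{-q}+k^q\delta .$$
If no such $N$ exists, then $k$ is bounded by a constant, and the initialization alone gives (16).

*Statement 1 implies statement 2.* We use the observation of [3] that Hölder smoothness provides an inexact oracle. The linearization error at distance $r$ is at most
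$$\frac{r^{1+\nu}}{1+\nu}\le\frac{h^{\nu-1}}2r^2+h^{1+\nu}\qquad\forall h>0 .$$
Apply (16) with $q=1$, $L=h^{\nu-1}$, $\delta=h^{1+\nu}$ and $h=k^{-1-\alpha}$. Both terms are $\tilde O(kh^{1+\nu})$, which is the required rate.

*Each of statements 2 and 3 implies statement 1.* Since $\gamma_N(Q)\le1$, we need only consider large $N$ with $\gamma_N(Q)\ge2N^{-\alpha}$. Put
$$\gamma=\gamma_N(Q)/2,\qquad k=\big\lfloor N/\log_2(4N^{2+\alpha})\big\rfloor-1 .$$
Then $Q$ contains a $\gamma$-tree of depth $N$, and (6) holds.

Under statement 2, Theorem 1 gives $\gamma^{1+\nu}=\tilde O(k^{-(1+\nu)\alpha})$. Under statement 3, take $L=1$ and $\delta=k^{-p-q}$. Theorem 1 then gives $\gamma k^{-(p+q)/2}=\tilde O(k^{-p})$. In both cases $\gamma=\tilde O(k^{-\alpha})=\tilde O(N^{-\alpha})$. □

Statement 1 involves neither $\nu$ nor $q$. A rate for any one of these problem classes therefore transfers to all the others. In particular, the reduction to non-smooth problems used in [3] yields the exact restriction on the exponents $(p,q)$, for $0\le q\le1$, on every such family.

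**Corollary 1** *For $\mathcal Q$ as in Theorem 5, let $p^*\in[2,\infty]$ be the supremum of the exponents $p$ such that $\mathcal H^1_k(Q)=\tilde O(k^{-p})$ on $\mathcal Q$. Let $q\in[0,1]$. Deterministic methods can attain the estimate $\tilde O(Lk^{-p}+k^q\delta)$ on $\mathcal Q$ if $p<p^*-1+q$. They cannot attain it if $p>p^*-1+q$.*

*Proof* By (3), statement 1 always holds with $\alpha=1/2$, so $p^*\ge2$. For $p>q$, compare statement 3 with statement 2 at $\nu=1$, where the exponent is $1+p-q$. Smaller values of $p$ give weaker estimates. □

After rescaling, the balls and boxes of Section 2.3 realize every finite $p^*\ge2$. Applying Theorem 5 to polytopes divided by $D\sqrt{2\ln m}$, and using (5), we obtain the following.

**Corollary 2** *On every polytope with $m\ge2$ vertices and diameter $D$, and for every $q\in[0,1]$,*
$$\mathcal E_k(Q;\delta,L)\le\tilde O\left(\frac{LD^2\ln m}{k^{2+q}}\right)+9k^q\delta .$$
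*The exponent $2+q$ cannot be increased, even for standard simplices.*

For $q=0$, these polytopes admit the exponent $2$ of the fast gradient method with no accumulation of errors.

## 7 Comparison with earlier results

*Upper bounds.* For $\alpha=1/2$, Theorem 5 recovers, up to logarithms, the estimates of [3] and of the intermediate gradient methods [2].

Guzmán [4] asked for the optimal rates on $\ell_p$-balls when smoothness is measured in a different $\ell_q$-norm. Martínez-Rubio, Bullins, Guzmán and Molina [10, 11] answered this question up to logarithms for exact oracles. Their work is the closest to ours. The sequential fat-shattering dimension appears in [10], and the alternative between a descent step and a deep cut appears in [11].

The reduction in [11] requires a selector with small total movement along nested convex sets. Theorem 4 requires only (9), and it allows oracle errors. On the other hand, [11] covers non-Euclidean smoothness and gives polynomial-time methods, which we do not.

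The use of a segment search for acceleration goes back to Nemirovski; see [6] for a bisection version. In Section 4.2, the estimate of $Z_\sigma$ through coverings and local Gaussian widths follows the approach of Mourtada [12]. Cutting an enlarged body is also used in contextual search [8].

*Lower bounds.* The classical constructions [13, 5], like the rates in [14], concern balls of standard norms. Srebro and Sridharan [18] bound the non-smooth complexity on a general set by its ordinary fat-shattering dimension. This corresponds to trees whose direction and threshold depend only on the level.

Theorem 1 allows the fully adaptive trees that originate in online learning [7, 16]. To our knowledge, it and the equivalence in Theorem 5 are new. The following example shows that adaptive trees cannot be dispensed with.

Index the coordinates by the edges of a complete binary tree of depth $h$. Let $Q_h$ be the convex hull of the indicator vectors of root-to-leaf paths, divided by $\sqrt h$. Splitting along normalized differences of sibling edges gives a $(2h)^{-1/2}$-tree of depth $h$. By Theorem 1, non-smooth problems on $Q_h$ need $\Omega(h/\ln h)$ calls for accuracy $ch^{-1/2}$, where $c>0$ is a small absolute constant.

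Now suppose that $Q_h$ contains a $\gamma$-tree of depth $k$ with one direction $v_i$ per level. By (3), $k\le\gamma^{-2}$. Retain only the edges on which some $|v_i|$ exceeds $\gamma/(2\sqrt h)$. There are at most $4h/\gamma^4$ of them.

Since $\|x\|_1=\sqrt h$ on $Q_h$, setting the other coordinates to zero changes each $\langle v_i,x\rangle$ by at most $\gamma/2$. The projected polytope therefore contains a $(\gamma/2)$-tree of depth $k$. It has at most $1+4h/\gamma^4$ vertices, because a projected path is determined by its last retained edge.

For $\gamma$ of order $h^{-1/2}$, inequality (5) now gives $k=O(\sqrt{h\ln h})$. Ordinary fat-shattering thus captures only about the square root of the complexity of $Q_h$.

*Open questions.* Theorem 5 compares power-type bounds that hold for all $k$. We have not shown that the upper and lower bounds match at each individual $k$ when the widths decay irregularly. The proof of Theorem 1 uses both determinism and orthogonal projection, so randomized methods and other norms are not covered. Finally, we do not know which sets admit computationally efficient strategies with the optimal rate.
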